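# The Wills Penalty Asymptotically Matches the Equivariant Oracle in Gaussian Noise Whenever Any Denoiser Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider denoising in white Gaussian noise of known level $\sigma$, in problems invariant under a compact group $G$ of orthogonal transformations. The benchmark is the *equivariant oracle*, which is told the orbit of the signal. For matrices under two-sided rotation, this means being told the singular values. We study one rule that is defined for every $G$: least squares over a finite list of orbits, each penalized by the logarithm of its Wills functional.

Let the signals be bounded, let $\sigma=1/\sqrt n$, and let the dimension and the group depend arbitrarily on $n$. Run the oracle at a noise level higher by an arbitrarily small fraction. We prove that if any denoiser asymptotically matches the oracle, then this rule does, with a suitable list of orbits and tuning. A metric entropy condition tells exactly when this happens. Applications include tensors of fixed order and any rank under rotations, and tensors of bounded rank under permutations of indices.

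In finite samples, for every $G$ and $\tau>\sigma$, projection onto an orbit has MSE at most $\tau/(\tau-\sigma)$ times that of the best equivariant denoiser with values in that orbit at noise level $\tau$. This constant is sharp. We also find the asymptotically optimal hard threshold on the cone over an orbit, when the expected fitted amplitude converges. The value $4/\sqrt3$ is one instance. We make no claim of computational efficiency.

## I. Introduction

An unknown signal $X\in\mathbb R^N$ is observed as
$$Y=X+\sigma Z,$$
where $Z$ is standard Gaussian and $\sigma$ is known. We want an estimate with small mean squared error (MSE).

When $X$ is a large matrix of low rank, this problem has an unusually definite solution. Gavish and Donoho [1] showed that one hard threshold for singular values, $(4/\sqrt3)\sqrt n\,\sigma$ in the $n$-by-$n$ case, is asymptotically at least as good as every other threshold at every signal. There is likewise one best shrinker of singular values [2], [3]. In their conclusion they contrast this *unique admissibility* with the normal means problem, where risk functions cross, and they attribute it to the simplicity of their model.

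We show that it is governed by symmetry. Singular values label the orbits of the group $O(m)\times O(n)$. Keeping the singular vectors of $Y$ and replacing its singular values amounts to projecting $Y$ onto another orbit. These notions make sense for any compact group $G\subset O(N)$, including groups with no counterpart of the SVD, such as rotations of a tensor or relabelings of the rows and columns of a matrix.

### A. Questions

On a general set, least squares can miss the minimax risk by an unbounded factor [4], [5].

- *Question 1.* Can this happen when the set is an orbit?

The James–Stein estimator, the empirical Bayes rules of Robbins, and optimal singular value shrinkage each imitate an oracle that knows the orbit of $X$. Each was derived by a calculation specific to its group.

- *Question 2.* For which groups can one denoiser match this oracle at all signals? Is there a single formula that does so whenever it is possible?

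Finally, the threshold $4/\sqrt3$ was obtained from explicit random matrix formulas.

- *Question 3.* Does a uniformly best hard threshold exist without such formulas?

### B. A penalty for orbits

For $T\in\mathbb R^N$ let $h_T(z)=\max_{g\in G}\langle z,gT\rangle$, and define
$$P(T)=\log \mathbb E\,e^{h_T(Z)}-\tfrac12\|T\|^2=\log\int (2\pi)^{-N/2}e^{-\operatorname{dist}(z,GT)^2/2}\,dz. \tag{1}$$
Up to scaling, the integral is the Wills functional of the orbit $GT$ [6], [7].

A *dictionary* $\mathcal T$ is a union of finitely many orbits. For $\tau>\sigma$, the *Wills denoiser* is
$$\hat X_{\mathcal T,\tau}(Y)=\operatorname*{argmin}_{T\in\mathcal T}\ \Big\{\|Y-T\|^2+2\sigma\tau\,P(T/\tau)\Big\}. \tag{2}$$
The penalty is computed from pure noise and involves no prior on the signal. It is constant on orbits, so the output is always the projection of $Y$ onto an orbit. With one orbit in the dictionary, (2) is plain least squares.

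### C. Answers

- *Answer to Question 1: No, if a margin in the noise level is allowed.* On any orbit, least squares at noise level $\sigma$ has MSE at most $2\tau/(\tau-\sigma)$ times the minimax risk at noise level $\tau>\sigma$ (Corollary 1). This follows from a finite-sample oracle inequality with a sharp constant (Theorem 1).

- *Answer to Question 2: Formula (2) works whenever anything works.* For bounded signals, and with an arbitrarily small margin in the noise level, the oracle can be matched asymptotically exactly when certain balls contain subexponentially many well-separated orbits. In that case (2), with a suitable dictionary and $\tau$, matches it (Theorems 2 and 3).

- *Answer to Question 3: Yes, on the cone over an orbit.* Suppose the expected fitted amplitude at true amplitude $x$ has a finite limit $L(x)$, with $L(0)>0$. The asymptotically optimal threshold is $L(x_*)$, where $x_*$ minimizes $L(x)^2/x$ (Theorem 4).

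## II. Preliminaries and setting

Throughout, $G$ is a closed subgroup of $O(N)$, $dg$ is its Haar probability measure, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The letter $C$ denotes absolute constants. We write
$$\operatorname{MSE}(\hat X,X)=\mathbb E\|\hat X(X+\sigma Z)-X\|^2,\qquad w(T)=\mathbb E\,h_T(Z).$$
Thus $w(T)$ is the Gaussian width of the orbit. Ties in (2) have probability zero, because a convex function is differentiable almost everywhere.

### A. The equivariant oracle

The oracle risk at noise level $\tau$ is
$$R(X,\tau)=\inf_{\tilde X}\int \mathbb E\|\tilde X(gX+\tau Z)-gX\|^2\,dg.$$
The infimum is attained by the posterior mean under the uniform prior on $GX$. This estimator is equivariant, that is, it commutes with $G$. Equivariant estimators have constant risk on orbits. Hence $R(X,\tau)$ is both the minimax risk over $GX$ and the smallest risk at $X$ of any equivariant estimator, even one designed with knowledge of $X$. It is nondecreasing in $\tau$.

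Let $X^*$ denote this posterior mean evaluated at $X+\tau Z$. Let $R_{\mathcal T}(X,\tau)$ be the same infimum taken over estimators with values in $\mathcal T$. By orthogonality of conditional expectation,
$$R_{\mathcal T}(X,\tau)=R(X,\tau)+\mathbb E\operatorname{dist}(X^*,\mathcal T)^2. \tag{3}$$

### B. Asymptotic framework and problem statement

As in [1], we take $\sigma_n=1/\sqrt n$ and signals of bounded norm. The dimensions $N_n$ and the groups $G_n$ are arbitrary.

**Definition.** Denoisers $\hat X_n$ *match the oracle* on sets $\Theta_n$ if, for all $b,\varepsilon>0$,
$$\limsup_{n\to\infty}\ \sup_{X\in\Theta_n,\ \|X\|\le b}\Big[\operatorname{MSE}(\hat X_n,X)-R\big(X,(1+\varepsilon)\sigma_n\big)\Big]\le 0.$$
When no set is named, $\Theta_n$ is the whole space.

The margin $\varepsilon$ allows for jumps in the limiting oracle risk. It is negligible on average over the signal amplitude. Indeed, the scaling $R(cX,c\tau)=c^2R(X,\tau)$ gives
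$$\int_0^1\big[R(sX,(1+\varepsilon)\sigma)-R(sX,\sigma)\big]\,ds\le\big((1+\varepsilon)^3-1\big)\|X\|^2.$$
Apart from this margin, a denoiser that matches the oracle is asymptotically at least as good as every equivariant competitor at every signal.

## III. Results

### A. A sharp inequality for every group

**Theorem 1. Finite-sample oracle inequality.** *Let $\mathcal T$ consist of $M$ orbits. For every $X\in\mathbb R^N$ and $\tau>\sigma$,*
$$\operatorname{MSE}(\hat X_{\mathcal T,\tau},X)\le\frac{\tau}{\tau-\sigma}\Big(R_{\mathcal T}(X,\tau)+2\sigma\tau\log M\Big).$$
*For each value of $\tau/\sigma$, no smaller factor is valid for all groups and signals, even when $M=1$.*

The signal need not belong to the dictionary. When it does, we can compare with unrestricted estimators.

**Corollary 1. Least squares on an orbit.** *Let $\hat X_{LS}$ be the projection of $Y$ onto an orbit that contains $X$. For every $\tau>\sigma$,*
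$$\operatorname{MSE}(\hat X_{LS},X)\le\frac{2\tau}{\tau-\sigma}\,R(X,\tau).$$

In particular, suppose that on a sequence of orbits some estimator has worst-case MSE $o(\|X\|^2)$ at noise level $\tau$. Then maximum likelihood has the same property at noise level $(1-\varepsilon)\tau$, for every fixed $\varepsilon\in(0,1)$. So it attains the threshold for consistent recovery in every Gaussian model whose parameter set is an orbit. Examples include a planted copy of any fixed weighted graph or hypergraph, and synchronization over a compact group on any graph.

### B. The Wills denoiser matches the oracle

If the dictionary is rich enough to approximate the oracle's output, the leading constant becomes one.

**Theorem 2. Leading constant one.** *Let $\mathcal T$ consist of $M$ orbits and contain $0$. Let $\tau>\sigma$, $\|X\|\le b$ and $0<\delta\le1/16$. If*
$$R_{\mathcal T}(X,\tau)-R(X,\tau)\le\delta^2b^2,$$
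*then*
$$\operatorname{MSE}(\hat X_{\mathcal T,\tau},X)\le R(X,\tau)+\frac{C\tau}{\tau-\sigma}\left(\tau^2\log(2M)+\frac{b^2}{\log(1/\delta)}\right).$$

Neither the dimension nor the size of the individual orbits enters the remainder.

In the asymptotic framework, define
$$\mathcal K_n(b)=\{T:\ \|T\|\le b,\ \ w(T)\le b\sqrt n\}.$$
For $n$-by-$n$ matrices under two-sided rotation, $w(T)/\sqrt n$ is comparable to the nuclear norm. The sets $\mathcal K_n(b)$ therefore generalize nuclear norm balls. Let $M_n(b,\delta)$ be the smallest number of orbits whose union comes within $\delta$ of every point of $\mathcal K_n(b)$.

**Theorem 3. When the oracle can be matched.** *For any sequence of groups $G_n$, the following are equivalent.*

1. *Some sequence of denoisers matches the oracle.*
2. *$\log M_n(b,\delta)=o(n)$ for all $b,\delta>0$.*
3. *There are dictionaries $\mathcal T_n$ and levels $\tau_n>\sigma_n$, with $\tau_n/\sigma_n\to1$, such that $\hat X_{\mathcal T_n,\tau_n}$ matches the oracle.*

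The dictionaries in statement 3 are nets of slowly growing balls $\mathcal K_n$. They depend only on the groups. For the trivial group on $\mathbb R^n$, statement 2 fails by a volume count. This is the normal means problem mentioned in [1].

**Corollary 2. Vectors, matrices and tensors.** *Fix an order $k\ge1$, and consider arrays of size $n_1\times\dots\times n_k$, with each $n_j/n$ bounded away from $0$ and $\infty$.*

1. *If $G_n=O(n_1)\times\dots\times O(n_k)$, a sequence of Wills denoisers matches the oracle, with no restriction on rank.*
2. *Let $G_n$ be any closed subgroup of that product containing the index permutations $S_{n_1}\times\dots\times S_{n_k}$. Then one sequence of Wills denoisers matches the oracle on the arrays whose $k$ unfoldings have rank at most $r$, for every fixed $r$.*

When $G_n$ is the permutation group, the oracle knows the entire signal up to relabeling of indices. It can exploit sparsity, clusters, or any other feature of the empirical distribution of the factors. Part 2 makes no assumption on that distribution.

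### C. The optimal hard threshold

Fix unit vectors $a_n$, and let $X=xa_n$ with unknown $x\ge0$. Let $y_1=h_{a_n}(Y)$, and let $u_1\in G_na_n$ attain this maximum. These play the roles of the leading singular value and singular component. Hard thresholding returns
$$\hat X_\lambda=y_1u_1\,\mathbf 1\{y_1>\lambda\}.$$

**Theorem 4. Optimal threshold on the cone over an orbit.** *Suppose $L_n(x)=\mathbb E\,y_1$ converges to $L(x)$ for all $x\ge0$, with $0<L(0)<\infty$. Then $L(x)^2/x$ has a unique minimizer $x_*>0$, and*
$$\lambda_*=L(x_*)\quad\text{satisfies}\quad L(0)\le\lambda_*\le2L(0).$$
*Let $\lambda_n=L_n(x_*)+n^{-1/4}$, which tends to $\lambda_*$. At $x=0$, and at every $x>0$ where $L$ is differentiable,*
$$\|\hat X_{\lambda_n}-X\|^2-\min\big\{\|X\|^2,\ \|y_1u_1-X\|^2\big\}\to0\quad\text{in probability}.$$

The functions $L_n$ are convex and $1$-Lipschitz. So the hypothesis holds along a subsequence whenever $L_n(0)$ is bounded away from $0$ and $\infty$, and only countably many $x$ are excluded. The table gives four cases. The second uses Lemma 2 of [1], and the last two attain the bounds on $\lambda_*$.

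| Orbit | $L(x)$ | $\lambda_*$ |
|---|---|---|
| Unit sphere in $\mathbb R^n$ | $\sqrt{1+x^2}$ | $\sqrt2$ |
| Unit rank-one $n$-by-$n$ matrices | $2$ for $x\le1$, then $x+1/x$ | $4/\sqrt3$ |
| Signed coordinate vectors, $\log N\sim n/2$ | $\max(1,x)$ | $1$ |
| $(\sqrt{1-1/n},\,v/\sqrt n)$, with $v$ a unit vector in $\mathbb R^{n^2}$ | $1+x$ | $2$ |

## IV. Discussion

### A. The Wills penalty and the classical shrinkers

The following formal calculation is for orientation and is not used in the proofs. Put $\tau=\sigma=1/\sqrt n$ in (2), and minimize over the cone of Section III-C. The fitted amplitude $\eta$ maximizes
$$\eta\,y_1-\frac1n\log\mathbb E\exp\big(n\eta\,h_{a_n}(Z/\sqrt n)\big).$$
By Legendre duality, the shrinker is the derivative of the large deviation rate of $y_1$ under pure noise.

For the sphere, this derivative is $y-1/y$, the James–Stein rule [8]. For square matrices it is $\sqrt{y^2-4}$ (see [9] for the rate), the optimal shrinker of [2], [3]. At the other extreme, $\tau P(T/\tau)\to w(T)$ as $\tau\to\infty$. For low-rank matrices this limit gives soft thresholding at the bulk edge.

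### B. Relation to earlier work

Oracle matching is known for particular groups. For permutations of a vector it is the subject of compound decision theory [10]–[12]. For rotations of a matrix, optimal rules are given in [2], [3] at finite rank and in [13] at extensive rank. Empirical Bayes PCA [14] learns the distribution of the factors within a message passing algorithm. For tensors, [15] tunes shrinkers of the higher-order SVD, and [16] computes the limiting mutual information at finite rank under a known prior. Maximum likelihood has been shown to attain recovery thresholds in particular symmetric models, such as tensor PCA [17] and graph matching [18]. We know of no earlier version of Theorems 1–3 for general groups.

Several ingredients come from elsewhere:

- The Gaussian form of the Wills functional, and its bound by Gaussian width, are in Vitale [6]. Lemma 2 below localizes that bound.
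- Mourtada [7] identified the Wills functional with the Shtarkov integral of universal coding. Thus (2) is a minimum description length rule [19] with one model per orbit.
- Posterior means in Gaussian noise solve a penalized least squares problem whose penalty depends on the prior [20]. The TAP free energy gives such a representation in specific models [21]. Here one penalty serves all orbit priors at once.
- The local free energies in Lemma 4 follow an idea in Subag's approach to the TAP formula [22].
- The comparison of keeping and discarding in Theorem 4 is that of [1], with convexity in place of explicit formulas.

## V. Proofs

We use five standard facts.

**(F1) Gaussian concentration.** If $f$ is $K$-Lipschitz, then $\mathbb E e^{s(f(Z)-\mathbb Ef(Z))}\le e^{s^2K^2/2}$ for all real $s$. Hence $\operatorname{Var}f(Z)\le K^2$, and the maximum of $m$ such centered variables has mean at most $K\sqrt{2\log m}$.

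**(F2) Gibbs inequality.** For probability measures $\mu,\nu$, we have $\int f\,d\mu\le \mathrm{KL}(\mu\|\nu)+\log\int e^f\,d\nu$.

**(F3) Infimum convolution inequality** [23]. For Lipschitz $f$,
$$\log\mathbb E\exp\Big(\inf_z\big[f(z)+\tfrac12\|Z-z\|^2\big]\Big)\le\mathbb Ef(Z).$$

**(F4) Fernique's theorem** [24], in the form for transitive isometric actions [25, Ch. 6]. Let $\operatorname{pack}(Gt,\rho)$ be the largest size of a subset of $Gt$ whose pairwise distances exceed $\rho$. Then
$$\int_0^\infty\sqrt{\log\operatorname{pack}(Gt,\rho)}\,d\rho\le C\,w(t).$$

**(F5) I-MMSE identity** [26]. For a bounded random vector $U$ independent of $Z$,
$$\frac{d}{ds}I(U;\sqrt s\,U+Z)=\tfrac12\,\mathbb E\big\|U-\mathbb E[U\mid\sqrt s\,U+Z]\big\|^2.$$

We rescale by $\tau$, and set
$$\theta=X/\tau,\qquad \mathcal S=\mathcal T/\tau,\qquad W=\theta+Z,\qquad \alpha=\frac{\tau-\sigma}{2\sigma}.$$
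The vector $W$ uses the same $Z$ as $Y$, and appears only in the analysis. Define
$$\ell(z,t)=\langle z,t\rangle-\log\mathbb Ee^{h_t(Z)},\qquad \psi(z)=\log\int e^{\langle z,g\theta\rangle-\|\theta\|^2/2}\,dg.$$

The function $\psi$ is smooth, convex, $G$-invariant and $\|\theta\|$-Lipschitz. With $g$ Haar distributed, $e^\psi$ is the density of $g\theta+Z$ relative to the law of $Z$. Any invariant function has the same distribution at $W$ as at $g\theta+Z$. Therefore
$$F:=\mathbb E\psi(W)=\mathrm{KL}(g\theta+Z\,\|\,Z)=\tfrac12\|\theta\|^2-I(g\theta;\,g\theta+Z). \tag{4}$$
In particular, $0\le F\le\|\theta\|^2/2$. The rescaled oracle is $t^*=\nabla\psi(W)=X^*/\tau$. It satisfies $\|t^*\|\le\|\theta\|$ and $\mathbb E\|t^*-\theta\|^2=R(X,\tau)/\tau^2$.

Both oracle inequalities rest on the next lemma. It shows that (2), which does not know $X$, maximizes an objective that contains the true loss.

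**Lemma 1. Basic inequality.** *Let $\Lambda=\max_{t\in\mathcal S}\big[\ell(W,t)-\alpha\|t-\theta\|^2\big]$. Then*
$$\operatorname{MSE}(\hat X_{\mathcal T,\tau},X)\le\frac{\tau^2}{\alpha}\big(F+\log M-\mathbb E\Lambda\big).$$

*Proof.* By (1),
$$\ell(W,t)-\alpha\|t-\theta\|^2=\tfrac12\|\theta\|^2+\langle Z,t\rangle-\frac{\tau}{2\sigma}\|t-\theta\|^2-P(t). \tag{5}$$
Up to terms free of $t$, this is $-1/(2\sigma\tau)$ times the objective of (2) at $T=\tau t$. So $\hat t=\hat X_{\mathcal T,\tau}/\tau$ attains $\Lambda$, and
$$\alpha\|\hat t-\theta\|^2\le f(W)-\Lambda,\qquad\text{where } f(z)=\max_{t\in\mathcal S}\ell(z,t).$$
The function $f$ is invariant. On each orbit, the maximum of $e^{\ell(Z,t)}$ has expectation exactly $1$, so $\mathbb Ee^{f(Z)}\le M$. By (F2) and (4), $\mathbb Ef(W)\le F+\log M$. ∎

**Lemma 2. A local bound on the penalty.** *For $\gamma>0$, let $K(t)=\int e^{-\gamma\|t-g\theta\|^2}dg$. For every $t_0$,*
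$$P(t_0)+\log K(t_0)\le\mathbb E\max_{t\in Gt_0}\big[\langle Z,t\rangle-\gamma\|t-\theta\|^2\big].$$

*Proof.* All maxima are over $t\in Gt_0$, where $K$ is constant. For every $z$,
$$K(t_0)\max_te^{-\|z-t\|^2/2}\le\int\max_te^{-\|z-t\|^2/2-\gamma\|t-g\theta\|^2}\,dg.$$
Integrate against $(2\pi)^{-N/2}dz$. By the change of variables $z\mapsto gz$, every $g$ contributes the same amount. Taking $g$ to be the identity and shifting $z$ by $\theta$ gives
$$K(t_0)e^{P(t_0)}\le\mathbb E\exp\max_t\Big[\langle Z,t-\theta\rangle-\big(\gamma+\tfrac12\big)\|t-\theta\|^2\Big].$$
Let $f(z)=\max_t[\langle z,t-\theta\rangle-\gamma\|t-\theta\|^2]$. For all $z$ and $v$,
$$\langle Z,v\rangle-\tfrac12\|v\|^2\le\langle z,v\rangle+\tfrac12\|Z-z\|^2.$$
So the exponent above is at most $\inf_z[f(z)+\frac12\|Z-z\|^2]$. Now apply (F3) and use $\mathbb E\langle Z,\theta\rangle=0$. ∎

### Proof of Theorem 1 and Corollary 1

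Take $\gamma=\tau/(2\sigma)$. Apply (5) and Lemma 2 to the orbit of $\mathcal S$ on which $K$ is largest. This gives
$$\mathbb E\Lambda\ge\tfrac12\|\theta\|^2+\max_{\mathcal S}\log K.$$

Let $\tilde t$ be any $\mathcal S$-valued function of $g\theta+Z$. Apply (F2) to the posterior and prior laws of $g\theta$, with test function $v\mapsto-\gamma\|\tilde t-v\|^2$. Averaging over the observation,
$$I(g\theta;\,g\theta+Z)\ge-\gamma\,\mathbb E\|\tilde t-g\theta\|^2-\max_{\mathcal S}\log K.$$
Combine these two bounds with (4), and optimize over $\tilde t$:
$$F-\mathbb E\Lambda\le\gamma R_{\mathcal T}(X,\tau)/\tau^2.$$
Since $\gamma/\alpha=\tau/(\tau-\sigma)$, Lemma 1 yields the inequality of the theorem.

For sharpness, let $S_m$ permute the rows of $m$-by-$2$ matrices. Choose unit vectors $p,p'\in\mathbb R^2$ with $\langle p,p'\rangle=c\in(0,\sigma/\tau)$. Fix $\kappa\in(\tau,\sigma/c)$, and put $a=\kappa\sqrt{2\log m}$. Let $X$ and $T$ have first rows $ap$ and $ap'$, respectively, and all other rows zero. Take $\mathcal T=GT$ and let $m\to\infty$.

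At noise level $\tau$, the row of the data most correlated with $p$ is the true row with probability tending to one, because $\kappa>\tau$. So $R_{\mathcal T}(X,\tau)\le2a^2(1-c+o(1))$.

At noise level $\sigma$, least squares selects the row most correlated with $p'$. This is a wrong row with probability tending to one, because $\kappa c<\sigma$. Its MSE is therefore $2a^2(1+o(1))$. The ratio of the two risks is at least $1/(1-c)-o(1)$, and we let $c\uparrow\sigma/\tau$.

For the corollary, take $\mathcal T=GX$. Then $\operatorname{dist}(X^*,\mathcal T)\le\|X^*-X\|$, so (3) gives $R_{\mathcal T}\le2R$. ∎

We turn to Theorem 2. The first step shows that the oracle's output scores well under the Wills penalty, although the penalty does not depend on $\theta$.

**Lemma 3. The orbit of the oracle's output.** *We have $\ell(W,t^*)\ge\psi(W)$ and $\mathbb E\,w(t^*)\le\|\theta\|^2$.*

*Proof.* The convex conjugate $\psi^\star$ is invariant. So Fenchel's inequality gives $\psi\ge h_t-\psi^\star(t)$ for every $t$. Since $\mathbb Ee^{\psi(Z)}=1$, Jensen's inequality yields
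$$w(t)\le\log\mathbb Ee^{h_t(Z)}\le\psi^\star(t).$$
Also $\psi^\star(t^*)=\langle W,t^*\rangle-\psi(W)$, which proves the first claim.

The function $\langle z,\nabla\psi(z)\rangle$ is invariant, and $\nabla\psi$ is the posterior mean. Hence
$$\mathbb E\langle W,t^*\rangle=\mathbb E\langle g\theta+Z,g\theta\rangle=\|\theta\|^2.$$
The second claim follows because $F\ge0$. ∎

If $t^*$ belonged to $\mathcal S$, Lemmas 1 and 3 would finish the proof. We must instead move $t^*$ to a nearby orbit. Continuity does not suffice, since a move of length $\rho$ can change $\langle W,t\rangle$ by about $\rho\sqrt N$, and $N$ is unrestricted. The next lemma uses the fact that all points of an orbit look alike, so that the large terms cancel between the fit and the penalty.

**Lemma 4. Rounding to an orbit.** *Let $\|\theta\|\le r$ and $0<\rho\le r$. Let $\mathcal O$ be an orbit with a finite $\rho$-net $\mathcal N\subset\mathcal O$. There is a $1$-Lipschitz function $\xi$, with $\mathbb E\xi(Z)=0$, that has the following property. Whenever $\operatorname{dist}(t^*,\mathcal O)\le\rho$, some $t\in\mathcal O$ satisfies $\|t-t^*\|\le3\rho$ and*
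$$\ell(W,t)\ge\psi(W)-3\rho\Big(\xi(Z)+2\sqrt{2\log(2|\mathcal N|)}+4r\Big).$$

*Proof.* We may assume that $\nabla\psi$ takes some value within $\rho$ of $\mathcal O$, since otherwise there is nothing to prove. For $u\in\mathcal O$, put
$$A_u(z)=\max_{v\in\mathcal O,\ \|v-u\|\le\rho}\langle z,v\rangle,\qquad B_u(z)=\sup_{v\in\mathbb R^N,\ \|v-u\|\le2\rho}\big[\langle z,v\rangle-\psi^\star(v)\big].$$
We have $B_u\le\psi$. By our assumption and the invariance of $\psi^\star$, each $B_u$ is finite.

After subtracting $\langle z,u\rangle$, these functions are $\rho$-Lipschitz and $2\rho$-Lipschitz, respectively. So $D_u=A_u-B_u$ is $3\rho$-Lipschitz. Since $D_{gu}(gz)=D_u(z)$, the mean $\kappa=\mathbb ED_u(Z)$ does not depend on $u$. Let
$$\zeta(z)=\max_{u\in\mathcal N}|D_u(z)-\kappa|,\qquad \mu=\mathbb E\zeta(Z).$$
Then $\zeta$ is $3\rho$-Lipschitz, and (F1) gives $\mu\le3\rho\sqrt{2\log(2|\mathcal N|)}$.

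We first bound the penalty. For $t\in\mathcal O$, we have $h_t=\max_{u\in\mathcal N}A_u\le\psi+\kappa+\zeta$. Hence, by (F1),
$$\mathbb Ee^{h_t(Z)}\le e^\kappa\int\mathbb Ee^{\zeta(g\theta+Z)}\,dg\le\exp\big(\kappa+\mu+3\rho r+\tfrac92\rho^2\big). \tag{6}$$

Next we bound the fit. Choose $u\in\mathcal N$ within $2\rho$ of $t^*$. Taking $v=t^*$ shows that $B_u(W)=\psi(W)$. Let $t$ attain $A_u(W)$. Then $\|t-t^*\|\le3\rho$, and
$$\langle W,t\rangle\ge\psi(W)+\kappa-\zeta(W)\ge\psi(W)+\kappa-\zeta(Z)-3\rho r. \tag{7}$$
Subtract the logarithm of (6) from (7). The constant $\kappa$ cancels, and the claim follows with $\xi=(\zeta-\mu)/(3\rho)$. ∎

### Proof of Theorem 2

Assume $b>0$; the case $b=0$ follows by a limit. Put
$$r=b/\tau,\qquad J=\big\lfloor\tfrac14\log_2(1/\delta)\big\rfloor\ge1,\qquad \rho_j=2^{-j}r\quad(J<j\le2J).$$
For each orbit $\mathcal O_i$ of $\mathcal S$ and each $j$, fix a maximal subset $\mathcal N_{ij}\subset\mathcal O_i$ whose pairwise distances exceed $\rho_j$. It is a $\rho_j$-net. Let $\xi_{ij}$ be the function from Lemma 4, and let $\Xi=\max_{i,j}\xi_{ij}(Z)_+$. By (F1), $\mathbb E\,\Xi\le\sqrt{2\log(2MJ)}$.

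Let $E$ be the event $\operatorname{dist}(t^*,\mathcal S)\le\rho_{2J}/4$. By (3) and Markov's inequality,
$$\Pr(E^c)\le16\cdot2^{4J}\delta^2\le16\cdot2^{-4J}.$$

On $E$, let $s\in\mathcal O_i$ be a point of $\mathcal S$ nearest to $t^*$. Write each point of $\mathcal N_{ij}$ as $gs$, and replace it by $gt^*$. This moves it by at most $\rho_j/4$, so $|\mathcal N_{ij}|\le\operatorname{pack}(Gt^*,\rho_j/2)$. By (F4),
$$\sum_{j=J+1}^{2J}\rho_j\sqrt{\log|\mathcal N_{ij}|}\le C\,w(t^*).$$
Some term of this sum is therefore at most $Cw(t^*)/J$. Apply Lemma 4 at that scale. Since $\|t^*-\theta\|\le2r$, the point it supplies satisfies $\|t-\theta\|^2\le\|t^*-\theta\|^2+C2^{-J}r^2$. Thus, on $E$,
$$\Lambda\ge\psi(W)-\alpha\|t^*-\theta\|^2-C\Big(\alpha2^{-J}r^2+\frac{w(t^*)}{J}+2^{-J}r\,(1+r+\Xi)\Big).$$

On $E^c$ we use $t=0$, for which $\ell=0$. This gives
$$\Lambda\ge-\alpha r^2\ge\psi(W)-\alpha\|t^*-\theta\|^2-\big(\alpha r^2+|\psi(W)|\big).$$
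By (4) and (F1), $\mathbb E\psi(W)^2\le r^4/4+r^2$. By Cauchy–Schwarz, the last bracket contributes at most $C2^{-2J}(\alpha r^2+r^2+r)$ in expectation.

Take expectations, and bound $\mathbb Ew(t^*)$ by Lemma 3:
$$F-\mathbb E\Lambda\le\alpha\frac{R(X,\tau)}{\tau^2}+C(1+\alpha)\frac{r^2}{J}+C2^{-J}r\sqrt{\log(2MJ)}.$$
The last term is at most $C(r^2/J+\log(2M))$. The theorem now follows from Lemma 1, because $(1+\alpha)/\alpha\le2\tau/(\tau-\sigma)$ and $J\ge\frac18\log_2(1/\delta)$. ∎

### Proof of Theorem 3

Statement 3 contains statement 1.

*Statement 2 implies statement 3.* Choose integers $m=m_n\to\infty$, with $m\le n$, so slowly that $\log M_n(m,1/m)\le n/m$ for large $n$. Let $\mathcal T_n$ consist of the corresponding orbits and $\{0\}$. Put
$$\tau_n=\big(1+(\log m)^{-1/2}\big)\sigma_n.$$

Fix $b$, and let $\|X\|\le b$. Lemma 3 gives $\mathbb Ew(X^*)\le b^2/\tau_n\le b^2\sqrt n$. Also $\|X^*\|\le b$. So for large $n$, the probability that $X^*\notin\mathcal K_n(m)$ is at most $b^2/m$, and
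$$\mathbb E\operatorname{dist}(X^*,\mathcal T_n)^2\le m^{-2}+b^4/m\le b^2m^{-1/2}.$$
Theorem 2 applies with $\delta=m^{-1/4}$. Its remainder is at most
$$C\sqrt{\log m}\,\Big(\frac1m+\frac{b^2}{\log m}\Big)\to0. \tag{8}$$
For each fixed $\varepsilon$, eventually $R(X,\tau_n)\le R(X,(1+\varepsilon)\sigma_n)$. So the oracle is matched.

*Statement 1 implies statement 2.* Suppose that the oracle is matched, but $M_n(b,\delta)\ge e^{cn}$ along a subsequence, for some $b,\delta,c>0$. A maximal separated family is a cover. So along this subsequence there are $M=\lceil e^{cn}\rceil$ points $X_i\in\mathcal K_n(b)$ whose orbits are pairwise more than $\delta$ apart.

Let $\iota$ be uniform on $\{1,\dots,M\}$, and let $g$ be an independent Haar element. Put
$$U=gX_\iota,\qquad Y_s=\sqrt s\,U+\sigma_nZ.$$
Let $e_n(s)$ be the minimum MSE for estimating $U$ from $Y_s$. Let $e_n^0(s)$ be the minimum MSE when $\iota$ is also given. Both lie in $[0,b^2]$. By the chain rule and (F5),
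$$I(\iota;Y_{s_0})=\frac n2\int_0^{s_0}\big(e_n(s)-e_n^0(s)\big)\,ds.$$

Apply the matching denoiser to $Y_s$ and divide by $\sqrt s$. For fixed $s,\varepsilon>0$, this gives
$$e_n(s)\le e_n^0\big(s/(1+\varepsilon)^2\big)+o(1).$$
By bounded convergence and a change of variables, the integral has upper limit at most $((1+\varepsilon)^2-1)s_0b^2$. Since $\varepsilon$ is arbitrary,
$$I(\iota;Y_{s_0})=o(n)\qquad\text{for every fixed } s_0. \tag{9}$$

On the other hand, let $\hat U$ minimize $\|Y_{s_0}-\sqrt{s_0}\,u\|$ over the $M$ orbits. Then $\sqrt{s_0}\,\|\hat U-U\|^2\le2\sigma_n\langle Z,\hat U-U\rangle$. By (F1),
$$\mathbb E\|\hat U-U\|^2\le\frac{2\sigma_n}{\sqrt{s_0}}\,\mathbb E\max_ih_{X_i}(Z)\le\frac{2b}{\sqrt{s_0}}\Big(1+\sqrt{2n^{-1}\log M}\Big).$$
For a large fixed $s_0$, this is below $\delta^2/2$. The orbit of $\hat U$ then identifies $\iota$ with probability at least $1/2$. Fano's inequality gives $I(\iota;Y_{s_0})\ge cn/2-\log2$, contradicting (9). ∎

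### Proof of Corollary 2

*Part 1.* Let $T_{(j)}$ be the $j$-th unfolding of $T$. Let $\Sigma$ be the $n_j$-by-$n_j$ diagonal matrix of its singular values, padded with zeros. Rotating mode $j$ alone gives $w(T)\ge\mathbb E\|\Gamma\Sigma\|_*$, where $\Gamma$ is a square standard Gaussian matrix and $\|\cdot\|_*$ is the nuclear norm. Testing against the polar factor of $\Gamma$,
$$w(T)\ge\mathbb E\operatorname{tr}\big((\Gamma'\Gamma)^{1/2}\Sigma\big)=\frac{\mathbb E\|\Gamma\|_*}{n_j}\operatorname{tr}\Sigma\ge\frac{\sqrt{n_j}}{C}\,\|T_{(j)}\|_*.$$

So on $\mathcal K_n(b)$, all unfoldings have nuclear norm at most some $b'$ independent of $n$. Projecting each mode onto its leading $q$ singular vectors changes $T$ by at most $b'\sqrt{k/q}$. The orbit of the projected array is determined by a core of $q^k$ numbers, of norm at most $b$. Thus $M_n(b,\delta)$ is bounded in $n$, and Theorem 3 applies.

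*Part 2.* Fix $q$, $b$ and $\delta$. We claim that the arrays of norm at most $b$, whose unfoldings have rank at most $q$, lie within $\delta$ of $e^{O(\log^2n)}$ orbits.

Such an array is given by a bounded core and $k$ factors of size $n_j$-by-$q$ with orthonormal columns. Round the core to accuracy $\eta$. In each factor, set the rows of norm below $\eta/\sqrt{n_j}$ to zero. Round the other rows, with relative error at most $\eta$, to a fixed set of $O_{q,\eta}(\log n)$ vectors. Each factor changes by at most $\eta\sqrt{1+q}$ in Frobenius norm. So for small $\eta$, the array changes by at most $\delta$.

Up to permutation, a rounded factor is determined by how often each row occurs. There are $(n_j+1)^{O(\log n)}$ possibilities, which proves the claim.

Now let $m=m_n\to\infty$ so slowly that, for $(q,b,\delta)=(m^2,m,1/m)$, at most $e^{n/m}$ orbits suffice. Let $\mathcal T_n$ consist of these orbits and $\{0\}$.

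Let $X$ have norm at most $b$ and unfoldings of rank at most $r$. Since $X^*$ is the mean of a probability measure on $G_nX$, an average of $m$ independent draws from that measure has mean squared distance at most $b^2/m$ from $X^*$. This is Maurey's sampling argument. Any such average has unfoldings of rank at most $mr$. Hence, for large $n$,
$$\operatorname{dist}(X^*,\mathcal T_n)\le b/\sqrt m+1/m\le b\,m^{-1/4}.$$
Choose $\tau_n$ as in the proof of Theorem 3, and conclude by (8). ∎

### Proof of Theorem 4

For fixed $Z$, the map $x\mapsto y_1$ is convex and $1$-Lipschitz, with subgradient $\langle u_1,a_n\rangle$. Also $L_n(x)\ge\mathbb E\langle Y,a_n\rangle=x$.

Let $\bar a=\int ga_n\,dg$. Invariance and Jensen's inequality give
$$L_n(x)\ge\mathbb Eh_{a_n}(x\bar a+\sigma_nZ)=x\|\bar a\|^2+L_n(0).$$
Together with convexity, this shows that $L_n$ is nondecreasing. The limit $L$ inherits all these properties.

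By (F1), $y_1\to L(x)$ in probability for each $x$. Subgradients lie between difference quotients, so $\langle u_1,a_n\rangle\to L'(x)$ wherever $L$ is differentiable. At such points,
$$\|y_1u_1-X\|^2-\|X\|^2\to-L(x)D(x),\qquad D(x)=2xL'(x)-L(x). \tag{10}$$

Extend $D$ to all $x>0$ using right derivatives. It is the sum of the nondecreasing functions $xL'$ and $xL'-L$. It is negative near $0$, and it tends to infinity because $L(x)\ge x$. If $D(x)\ge0$, then $L'(x)>0$, so $D$ is strictly increasing from there on. Hence $D$ changes sign at a single point $x_*$. Since $(L^2/x)'=LD/x^2$, this point is the unique minimizer of $L^2/x$.

For $x<x_*$, convexity gives $L(x)>2xL'(x)\ge2(L(x)-L(0))$. Letting $x\uparrow x_*$ yields $\lambda_*\le2L(0)$. Monotonicity gives $\lambda_*\ge L(0)$.

If $x\le x_*$, then $L_n(x)\le\lambda_n-n^{-1/4}$. By (F1), the component is discarded with probability tending to one. If $x>x_*$, then $L(x)>\lambda_*$, and it is kept with probability tending to one. By (10), each decision is asymptotically the better of the two. At $x=0$, discarding has zero loss. ∎

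## VI. Conclusion

For bounded signals in white Gaussian noise, the existence of a denoiser that matches the equivariant oracle is decided by a count of orbits. When the count is subexponential, the optimal rule has the same form as for matrices: choose an orbit and project the data onto it. The choice is made by one penalty, the log Wills functional, whatever the group.

Three limitations remain. First, our proofs use Gaussian noise of known level. Second, projecting onto an orbit can be computationally hard, and we give no efficient method for evaluating $P$. Third, the remainder in Theorem 2 is small relative to the signal energy, but it need not be small relative to the oracle risk when the signal is very strong. Theorem 1 covers that regime up to the factor $\tau/(\tau-\sigma)$, and we leave open whether leading constant one can be obtained there.
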